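\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thrm}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bq}{\mathbf q}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\Zoff}{Z_{\mathrm{offline}}}

\begin{document}
\title{Prophet Inequalities for On-line Polymatroids\\ via Residual Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Bayrak, P{\i}nar and Vohra state a $\frac12$-prophet inequality for on-line polymatroids, whose submodular function varies with the realized rewards. We give a one-page proof under an extra hypothesis: the function extends to a nondecreasing submodular function on all request--reward pairs. This covers ordinary real-valued polymatroids and each of their examples. Without the hypothesis we prove only the factor $\frac14$, so we do not obtain their theorem at full strength. We also point out a gap in their argument, and show that the factor $\frac12$ can fail once three requests share a random type.

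\section{Introduction}

In an on-line selection problem, requests arrive one at a time with independent random rewards. Each must be assigned a service level before the next reward is seen. A prophet inequality compares the expected reward attainable in this way with that of a prophet, who sees all rewards before acting. When there is a single unit to allocate, half of the prophet's value can be secured, and no larger fraction can be guaranteed \citep{ks}.

\citet{bpv} let the service levels range over an \emph{on-line polymatroid}, in which the capacity of a set of requests depends on the rewards of its members. Their Theorem 3 asserts that the factor $\frac12$ survives. The argument passes through four linear programs, Farkas' Lemma and an induction.

We work instead with the \emph{residual value} of an allocation, which is the most a prophet could still add to it. One inequality for residual values, followed by telescoping sums, gives the following.
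\begin{itemize}
\item[(i)] A $\frac12$-prophet inequality for \emph{extendable} on-line polymatroids (Theorem~\ref{thm:half}). These include all ordinary polymatroids and the three examples of \citet{bpv}.
\item[(ii)] A $\frac14$-prophet inequality for all on-line polymatroids (Theorem~\ref{thm:quarter}).
\end{itemize}

This falls short of their Theorem 3. For on-line polymatroids that are not extendable, we can neither prove nor refute the factor $\frac12$. As far as we can tell, the original argument does not settle this case either, for a reason given at the end of Section~\ref{sec:model}. Proposition~\ref{prop:batch} identifies an obstacle that any proof must get around.

\textit{Literature Review.} The factor $\frac12$ is due to \citet{kw} for matroids and to \citet{dk} for polymatroids. The rule behind Theorem~\ref{thm:half}, and its analysis by an independent copy of the rewards, are those of Kleinberg and Weinberg; see also the balanced prices of \citet{dfkl}. Our simplification is to run that argument directly on the polymatroid. This removes the basis exchanges, the rationality assumption and the reduction to block-structured matroids used in the preprint version of \citet{dk}. For matroids, other short proofs were found recently by \citet{kp} and \citet{almighty}, using a decomposition into minors, and by \citet{rankone}, using a single sample. Those proofs concern a fixed matroid.

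An on-line submodular function is a monotone $k$-submodular function in the sense of \citet{wz}, with rewards as labels. It is known that such functions need not be extendable \citep[Appendix B]{cgss}. Theorem~\ref{thm:quarter} measures a decision by its expected effect on the prophet given the observed history, an idea also found in the compensated coupling of \citet{vb}.

\section{Model}\label{sec:model}

There are $n$ requests. Request $i\in[n]$ has a reward $r_i$, drawn independently of the others from a known distribution on a finite set $R_i\subset\mathbb R_+$. For a vector $\bx$, we write $x(S)=\sum_{i\in S}x_i$, and $\bx^i$ denotes $\bx$ with all coordinates after the $i^{th}$ set to zero. Unit vectors are denoted $\be_i$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

A function $g(I,\br)$ is \emph{on-line submodular} if it is nonnegative, nondecreasing and submodular in $I\subseteq[n]$, and depends on the profile $\br$ only through $(r_i)_{i\in I}$. Its \emph{on-line polymatroid} is
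\[
P(\br)=\{\bx\ge0:\ x(I)\le g(I,\br)\ \ \forall I\subseteq[n]\}.
\]
Resetting $g(\emptyset,\br)$ to zero changes neither these properties nor $P(\br)$, so we take every submodular function to vanish on the empty set.

An on-line strategy chooses each $q_i$ as a function of $\br^i$, so that $\bq\in P(\br)$ for every $\br$. It earns $\E[\br\cdot\bq]$. The prophet's value is
\[
\Zoff=\E\big[\max\{\br\cdot\bw:\ \bw\in P(\br)\}\big].
\]

We use one outside result, the greedy theorem of \citet{edmonds}. Let $f$ be a nondecreasing submodular function on a finite set $E$ with $f(\emptyset)=0$, and let $P_f=\{\bx\ge0: x(S)\le f(S)\ \forall S\subseteq E\}$. Then for every $\bv\ge0$,
\begin{equation}\label{eq:greedy}
\max\{\bv\cdot\by:\ \by\in P_f\}=\int_0^\infty f(\{e:v_e>t\})\,dt.
\end{equation}
Define the \textbf{residual value} of $\bx\in P_f$ under weights $\bv\ge0$ by
\[
G(\bx,\bv)=\max\{\bv\cdot\by:\ \by\ge0,\ \bx+\by\in P_f\}.
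\]
The next lemma follows from a standard uncrossing argument.

\begin{lemma}\label{lem:main}
If $0\le\bx\le\bx'$, $\bd\ge0$ and $\bx'+\bd\in P_f$, then for all $\bv,\bw\ge0$,
\[
G(\bx,\bv\wedge\bw)+G(\bx'+\bd,\bv\vee\bw)\le G(\bx+\bd,\bv)+G(\bx',\bw).
\]
\end{lemma}
\begin{proof}
Put $h(S,\bx)=\min_{T\supseteq S}\{f(T)-x(T)\}$. For any two sets $T,T'$, checking one coordinate at a time shows that
\[
x(T\cap T')+(x'+d)(T\cup T')\ge(x+d)(T)+x'(T').
\]
Let $T$ and $T'$ attain $h(S,\bx+\bd)$ and $h(S',\bx')$. Subtracting the last inequality from $f(T\cap T')+f(T\cup T')\le f(T)+f(T')$ gives
\begin{equation}\label{eq:uncross}
h(S\cap S',\bx)+h(S\cup S',\bx'+\bd)\le h(S,\bx+\bd)+h(S',\bx').
\end{equation}
Taking $\bx'=\bx$ and $\bd=0$ shows that $h(\cdot,\bx)$ is submodular for each $\bx\in P_f$. It is nondecreasing, it vanishes on $\emptyset$, and its polymatroid is $\{\by\ge0:\bx+\by\in P_f\}$. By \eqref{eq:greedy},
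\[
G(\bx,\bv)=\int_0^\infty h(\{e:v_e>t\},\bx)\,dt.
\]
Now integrate \eqref{eq:uncross} over $t$ with $S=\{e:v_e>t\}$ and $S'=\{e:w_e>t\}$.
\end{proof}

The integral also shows that $G$ is continuous in $\bx$, so all maxima below are attained. When $\bv\le\bw$, the lemma reads
\begin{equation}\label{eq:cost}
G(\bx,\bv)-G(\bx+\bd,\bv)\le G(\bx',\bw)-G(\bx'+\bd,\bw).
\end{equation}
Thus an allocation $\bd$ destroys more residual value when more has been allocated already, or when the weights are higher.

We do not use the implementability criterion of \citet[Lemma 1]{bpv}. It checks, one request at a time, that the earlier requests can receive their target expected service levels while leaving enough expected room for the next. It is proved for constraints that do not depend on the rewards. In the proof of their Theorem 3, it is applied separately to each value of the next reward. The earlier allocations constructed there depend on that value, which an on-line strategy has not yet seen.

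Used in this way, the criterion is not sufficient. Let $n=3$, let $r_2$ be constant, and let $r_1,r_3$ be uniform on $\{1,2\}$. Set $g(I,\br)=|I|$, except that $g([3],\br)=2$ when $r_1=r_3$. Take the targets $(1,\frac12,1)$. For each fixed value $\hat r_3$, the choice $q_1=1$ and $q_2=\mathbf 1\{r_1\ne\hat r_3\}$ meets the first two targets and leaves a full unit of room. Yet an on-line strategy with $q_1\equiv q_3\equiv1$ must have $q_2\equiv0$. This example concerns the argument only, and does not contradict the statement of their theorem.

\section{Applications}

\subsection{Polymatroids}

When $g$ does not depend on the rewards, Theorem~\ref{thm:half} below gives the bound of \citet{dk} for real-valued functions. This is Corollary 1 of \citet{bpv}.

\begin{Corollary}
Over a fixed polymatroid, some on-line strategy earns at least $\frac12\Zoff$.
\end{Corollary}

\subsection{Extendable On-line Polymatroids}

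Let $E=\{(i,a):i\in[n],\,a\in R_i\}$. Call $g$ \emph{extendable} if there is a nondecreasing submodular function $f$ on $E$ such that
\[
g(I,\br)=f(\{(i,r_i):i\in I\})\qquad\text{for all } I \text{ and } \br.
\]

\begin{example}
If $g$ does not depend on the rewards, let $f(S)$ be its value on the set of requests that occur in $S$. Any function of the form $\min\{B,\,b+\sum_{i\in I}c_i(r_i)\}$ with $B,b,c_i\ge0$ is also extendable, by summing over the pairs in $S$. The three functions in Example 1 of \citet{bpv} have this form. For the second and third, take $B=n$, $b=0$ and $c_i(r_i)\in\{1,n\}$.
\end{example}

\begin{thrm}\label{thm:half}
If $g$ is an extendable on-line submodular function, then some on-line strategy earns at least $\frac12\Zoff$.
\end{thrm}
\begin{proof}
We work in $P_f\subseteq\mathbb R^E$. The vectors of $P_f$ supported on the pairs $(i,r_i)$ form a copy of $P(\br)$. Let $\bs$ be an independent copy of $\br$, and define
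\[
\bv(\bs)=\sum_i s_i\be_{(i,s_i)},\qquad \Phi(\bx)=\E_{\bs}\big[G(\bx,\bv(\bs))\big].
\]
Then $\Phi\ge0$ and $\Phi(0)=\Zoff$. Charge each request half of the residual value it destroys, and let its surplus be
\[
u_i(\bx,a)=\max\Big\{aq-\tfrac12\big[\Phi(\bx)-\Phi(\bx+q\be_{(i,a)})\big]:\ q\ge0,\ \bx+q\be_{(i,a)}\in P_f\Big\}.
\]
The strategy starts at $\bx_0=0$, picks a $q_i$ that attains $u_i(\bx_{i-1},r_i)$, and moves to $\bx_i=\bx_{i-1}+q_i\be_{(i,r_i)}$. It is on-line and feasible. The charges telescope:
\begin{equation}\label{eq:account}
\br\cdot\bq=\tfrac12\Zoff-\tfrac12\Phi(\bx_n)+\sum_i u_i(\bx_{i-1},r_i).
\end{equation}

Let $\sum_i y_i\be_{(i,s_i)}$ attain $G(\bx_n,\bv(\bs))$, and put $\bz_i=\bx_n+\sum_{j\le i}y_j\be_{(j,s_j)}$. Since $\bx_{i-1}\le\bz_{i-1}$ and $\bz_i\in P_f$, the choice $q=y_i$ is allowed in $u_i(\bx_{i-1},s_i)$. By \eqref{eq:cost},
\[
u_i(\bx_{i-1},s_i)\ge s_iy_i-\tfrac12\big[\Phi(\bz_{i-1})-\Phi(\bz_i)\big].
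\]
Summing over $i$ and using $\Phi(\bz_n)\ge0$ gives
\[
\sum_i u_i(\bx_{i-1},s_i)\ge G(\bx_n,\bv(\bs))-\tfrac12\Phi(\bx_n).
\]
The right side has expectation $\frac12\E[\Phi(\bx_n)]$, because $\bs$ is independent of $\bx_n$. The left side has the same expectation as the sum in \eqref{eq:account}, because $r_i$ and $s_i$ have the same law and each is independent of $\bx_{i-1}$. Taking expectations in \eqref{eq:account} gives $\E[\br\cdot\bq]\ge\frac12\Zoff$.
\end{proof}

\subsection{General On-line Polymatroids}

The last proof places two rewards of the same request in one polymatroid. This is not always possible.

\begin{example}
Let $n=2$ and $R_1=R_2=\{1,2\}$. Give each single request capacity $1$. Let $g([2],\br)$ be $2$ if $\br=(2,2)$, and $1$ otherwise. An extension would have value $1$ on each of the pairs $(1,2),(2,1),(1,1),(2,2)$, and on any two consecutive ones. Submodularity would give $f(E)\le1$, although $f(\{(1,2),(2,2)\})=2$.
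\end{example}

The next proof avoids the problem by keeping the observed rewards and averaging only over the future ones.

\begin{thrm}\label{thm:quarter}
If $g$ is any on-line submodular function, then some on-line strategy earns at least $\frac14\Zoff$.
\end{thrm}
\begin{proof}
Let $G_{\br}$ be the residual value in $P(\br)$. For $\bx$ supported on $[i]$, membership in $P(\br)$ depends only on $\br^i$. So do the two quantities
\[
\Phi_i(\bx)=\E_{r_{i+1},\dots,r_n}\big[G_{\br}(\bx,\br)\big],\qquad
\Psi_i(\bx)=G_{\br}(\bx,\br^i).
\]
The vector $\bx$ is held fixed in this expectation, and random arguments are substituted afterwards. We have $\Phi_0(0)=\Zoff$, $\Psi_0(0)=0$ and $\Phi_n=\Psi_n$.

We first show that, for $\bx\le\bz$ in $P(\br)$, both supported on $[i-1]$,
\begin{equation}\label{eq:reveal}
\Phi_i(\bz)-\Phi_{i-1}(\bz)\le\Psi_i(\bx)-\Psi_{i-1}(\bx).
\end{equation}
Apply Lemma~\ref{lem:main} with $\bx'=\bz$, $\bd=0$, $\bv=\br^i$ and $\bw=\br-r_i\be_i$. This gives
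\[
G_{\br}(\bz,\br)-G_{\br}(\bz,\bw)\le\Psi_i(\bx)-\Psi_{i-1}(\bx).
\]
As $z_i=w_i=0$, the term $G_{\br}(\bz,\bw)$ does not depend on $r_i$. Its average over $r_{i+1},\dots,r_n$ therefore equals its average over $r_i,\dots,r_n$. The latter is at most $\Phi_{i-1}(\bz)$, since $\bw\le\br$. This proves \eqref{eq:reveal}.

The strategy picks $q_i$ to maximize
\[
4r_iq+\Phi_i(\bq^{i-1}+q\be_i)+\Psi_i(\bq^{i-1}+q\be_i)
\]
over all $q\ge0$ with $\bq^{i-1}+q\be_i\in P(\br)$. Put
\[
a_i=\Phi_i(\bq^{i-1})-\Phi_i(\bq^i),\qquad
b_i=\Psi_i(\bq^{i-1})-\Psi_i(\bq^i),\qquad
\rho=G_{\br}(\bq,\br).
\]
Since $\bq^{i-1}$ depends only on $\br^{i-1}$, we have $\E[\Phi_i(\bq^{i-1})]=\E[\Phi_{i-1}(\bq^{i-1})]$. Hence
\begin{equation}\label{eq:a}
\E\Big[\sum_i a_i\Big]=\Zoff-\E[\rho].
\end{equation}
Comparing $q_i$ with $q=0$ gives $4r_iq_i\ge a_i+b_i$. By \eqref{eq:a}, it remains to prove that $\E[\sum_i b_i]\ge\E[\rho]$.

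Let $\by$ attain $G_{\br}(\bq,\br)$, so that $\rho=\br\cdot\by$, and put $\bz=\bq+\by$. Comparing $q_i$ with the feasible choice $q=z_i$ gives
\[
4r_iy_i+a_i\le\big[\Phi_i(\bq^{i-1})-\Phi_i(\bq^{i-1}+z_i\be_i)\big]
+\big[\Psi_i(\bq^i)-\Psi_i(\bq^i+y_i\be_i)\big].
\]
By \eqref{eq:cost}, the first bracket is at most $\Phi_i(\bz^{i-1})-\Phi_i(\bz^i)$, and the second is at most $G_{\br}(\bq,\br)-G_{\br}(\bq+y_i\be_i,\br)$. The last difference is at most $r_iy_i$, because $\by-y_i\be_i$ can still be added to $\bq+y_i\be_i$. Applying \eqref{eq:reveal} to $\bq^{i-1}\le\bz^{i-1}$, we obtain
\[
3r_iy_i+a_i\le\big[\Phi_{i-1}(\bz^{i-1})-\Phi_i(\bz^i)\big]
+\big[\Psi_i(\bq^i)-\Psi_{i-1}(\bq^{i-1})\big]+b_i.
\]
Both brackets telescope, and $\Phi_n(\bz)\ge0$. Therefore
\[
3\rho+\sum_i a_i\le\Zoff+\rho+\sum_i b_i.
\]
Taking expectations and using \eqref{eq:a} yields $\E[\rho]\le\E[\sum_i b_i]$.
\end{proof}

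\subsection{Batched Requests}

Suppose that requests arrive in batches. Each batch has an independent random type, which is seen on arrival and determines the rewards in the batch. The capacity of a set may depend only on the types of the batches it meets. The proof of Theorem~\ref{thm:quarter} carries over, with vectors in place of the scalars $r_i$, $q_i$ and $y_i$. The factor $\frac12$, however, is false in this setting.

\begin{prop}\label{prop:batch}
There is an instance with one batch of three requests, and all other requests arriving singly, in which every on-line strategy earns less than $\frac12\Zoff$.
\end{prop}
\begin{proof}
Take linearly independent vectors $u$ and $v_{kc}$, for $k\in[4]$ and $c\in[2]$. Each request is assigned a vector, and the capacity of a set is the dimension of its span. Draw $c_1,\dots,c_4,d\in[2]$ and $\kappa\in[4]$ uniformly and independently. The arrivals are, in order:
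\begin{itemize}
\item eight requests with vectors $v_{kc}$ and reward $1$;
\item for each $k\in[4]$, a request of type $c_k$, with vector $v_{kc_k}$ and reward $2$;
\item a batch of type $\kappa$, with vectors $u$, $u+v_{\kappa1}$, $u+v_{\kappa2}$ and reward $8$ each;
\item a request with vector $u+v_{\kappa d}$. Its type consists of $d$ and an independent reward, which is $1600$ with probability $0.01$ and $0$ otherwise.
\end{itemize}
In a set that misses the batch, the last vector always adds one to the dimension. The capacity of such a set therefore does not depend on $\kappa$, as required.

When the last reward is zero, the prophet earns $24$ from the batch and $3$ from each $k\ne\kappa$. Thus $\Zoff\ge0.01\cdot1600+0.99\cdot33>48$.

Fix an on-line strategy. Denote its service levels in the first three groups by $\ell_{kc}$, $m_k$ and $z_0,z_1,z_2$. Let $y_1,y_2$ be the levels it would give the last request if that reward were positive and $d=1,2$, respectively. With $c=c_\kappa$ and $c'=3-c$, feasibility requires
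\[
\ell_{\kappa c}+m_\kappa+z_0+z_c+y_c\le2,\qquad z_{c'}+y_{c'}\le1.
\]
The levels $\ell_{kc}$ are chosen before $c_k$ is seen, and both they and $m_k$ are chosen before $\kappa$ is seen. Hence the expected reward from the last two groups is
\begin{align*}
8\,\E[z_0+z_1+z_2+y_1+y_2]&\le24-8\,\E[\ell_{\kappa c_\kappa}+m_\kappa]\\
&=24-\E\Big[\sum_k(\ell_{k1}+\ell_{k2}+2m_k)\Big].
\end{align*}
The subtracted term is the expected reward from the first two groups. So the strategy earns at most $24$.
\end{proof}

\section{Concluding Remarks}
Lemma~\ref{lem:main} yields the optimal factor $\frac12$ for extendable on-line polymatroids and the factor $\frac14$ for all of them. The best factor for the whole class thus lies between $\frac14$ and $\frac12$, and we leave its value open. By Proposition~\ref{prop:batch}, a proof that it equals $\frac12$ must use the fact that each random type governs a single service level.

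\begin{thebibliography}{99}

\bibitem[Abdi et al.(2026a)]{rankone}
Abdi, H., Banihashem, K., Hajiaghayi, M., Huang, Z., Mittal, D., \& Singla, S. (2026a). As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet. arXiv:2611.08869.

\bibitem[Abdi et al.(2026b)]{almighty}
Abdi, H., Banihashem, K., Hajiaghayi, M., \& Mittal, D. (2026b). Optimal matroid prophets against almighty adversaries and delegation. arXiv:2611.30933.

\bibitem[Bayrak et al.(2026)]{bpv}
Bayrak, H. I., P{\i}nar, M. \c{C}., \& Vohra, R. (2026). Prophet inequalities via linear programming. arXiv:2602.07542.

\bibitem[Chaudhury et al.(2026)]{cgss}
Chaudhury, B. R., Garg, J., Sharma, E., \& Song, J. (2026). Revenue-optimal pricing for budget-constrained buyers in data markets. arXiv:2602.13897.

\bibitem[D\"utting et al.(2017)]{dfkl}
D\"utting, P., Feldman, M., Kesselheim, T., \& Lucier, B. (2017). Prophet inequalities made easy: Stochastic optimization by pricing non-stochastic inputs. In \emph{Proceedings of FOCS}. arXiv:1612.03161.

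\bibitem[D\"utting and Kleinberg(2015)]{dk}
D\"utting, P., \& Kleinberg, R. (2015). Polymatroid prophet inequalities. In \emph{Proceedings of ESA}, 437--449. Preprint version: arXiv:1307.5299.

\bibitem[Edmonds(1970)]{edmonds}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

\bibitem[Kalantarzadeh and Pashkovich(2026)]{kp}
Kalantarzadeh, S., \& Pashkovich, K. (2026). Simple and almost non-adaptive $\frac12$-approximation for matroid prophet inequalities. arXiv:2607.20269.

\bibitem[Kleinberg and Weinberg(2012)]{kw}
Kleinberg, R., \& Weinberg, S. M. (2012). Matroid prophet inequalities. In \emph{Proceedings of STOC}. arXiv:1201.4764.

\bibitem[Krengel and Sucheston(1977)]{ks}
Krengel, U., \& Sucheston, L. (1977). Semiamarts and finite values. \emph{Bulletin of the American Mathematical Society}, 83, 745--747.

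\bibitem[Vera and Banerjee(2019)]{vb}
Vera, A., \& Banerjee, S. (2019). The Bayesian prophet: A low-regret framework for online decision making. arXiv:1901.05028.

\bibitem[Ward and \v{Z}ivn\'y(2014)]{wz}
Ward, J., \& \v{Z}ivn\'y, S. (2014). Maximizing $k$-submodular functions and beyond. arXiv:1409.1399.

\end{thebibliography}
\end{document}
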